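\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\len}{|\mathcal{I}|}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{A Sharp Computational Threshold for Rare-Event Simulation\\ in Distribution Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the probability that the equilibrium cost of a distribution network with $d$ nodes and jointly Gaussian demands exceeds a level $k$. Blanchet, Li and Nakayama gave logarithmically efficient estimators for a fixed network when $k$ is negligible compared with the supplies. Later methods give bounded relative error, but they enumerate exponentially many half-spaces. We determine when polynomial effort suffices. Suppose that all correlations between demands are at most $\rho\in[0,1)$, and that $k$ is at most $\kappa$ times the smallest gap between supply and mean demand. If $\rho(1+2\kappa)<1$, we give an unbiased importance sampling algorithm that attains any prescribed relative accuracy in time polynomial in $d$, on every network and at every level of rarity. Its relative error tends to zero as the supplies grow. If $\rho(1+2\kappa)\ge1$, then approximating the probability within a factor $\exp(d^C)$ is NP-hard for every constant $C$. We also obtain exact asymptotics with error bounds.
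\end{abstract}

\noindent\textit{Key words:} distribution network; linear program; rare-event simulation; importance sampling; computational complexity

\section{Introduction}

Each of the $d$ nodes of a network holds a fixed supply of a divisible commodity and faces a random demand for it. A node that cannot meet its demand passes the excess to its neighbors in prescribed proportions. This may overload the neighbors, which then pass on excess of their own. The total amount passed on in equilibrium is the optimal value of a linear program (LP). The network fails if this amount exceeds a threshold $k$, or if no equilibrium exists.

Blanchet, Li and Nakayama \cite{bln} studied this model with jointly Gaussian demands, motivated by power grids and by load sharing among servers. They fix the network, scale the supplies by $n^\beta$, and take $k=k_n=o(n^\beta)$. In this regime they find the logarithmic asymptotics of the failure probability $\alpha$. They also construct two unbiased estimators, one by importance sampling (IS) and one by conditional Monte Carlo, whose second moments are $\alpha^{2-o(1)}$ (Theorems 4--6 of the arXiv version).

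Such a guarantee allows the relative error to diverge, and it does not control the dependence on $d$. The first limitation can be removed by known methods, because the failure event is a union of $2^d-1$ half-spaces. Our goal is to remove both: we want to estimate $\alpha$ to a given relative accuracy with effort that is polynomial in $d$, however small $\alpha$ is.

The answer depends on two numbers. Let $\rho\in[0,1)$ be an upper bound on the correlations between demands at distinct nodes. Let $\kappa$ be an upper bound on the ratio of $k$ to the smallest margin, where the margin of a node is its supply minus its mean demand. The regime of \cite{bln} corresponds to $\kappa\to0$. Our main result, Theorem \ref{thm:main}, is that, unless $\mathrm{NP}=\mathrm{RP}$, the goal is attainable if and only if
\begin{equation}\label{eq:sub}
\rho(1+2\kappa)<1 .
\end{equation}
In detail, we prove the following.

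1) Under \eqref{eq:sub}, the failure event is covered by polynomially many explicit half-spaces, none of which is more probable than the event itself (Theorem \ref{thm:cover}).

2) We sharpen the logarithmic asymptotics of \cite{bln} to an exact formula with polynomially many terms. It is valid for thresholds proportional to the supplies, throughout the range \eqref{eq:sub}. We also find the exact range in which single-node overloads always account for asymptotically all of $\alpha$ (Theorem \ref{thm:asym}).

3) Under \eqref{eq:sub}, we construct an unbiased IS estimator whose cost and relative variance are polynomial in $d$, uniformly in all other data. For a fixed network its relative error vanishes as the supplies grow. It also produces exact samples of the demands conditional on failure (Theorem \ref{thm:IS}).

4) When \eqref{eq:sub} fails, including the case of equality, approximating $\alpha$ within a factor $\exp(d^C)$ is NP-hard, even with equal supplies and exchangeable demands. Under the randomized exponential time hypothesis, the degree of our polynomial has the optimal order of growth in $\kappa$ away from the critical curve (Theorem \ref{thm:main}).

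We next describe the closest earlier work. Owen, Maximov and Chertkov \cite{omc} analyze mixture sampling for a union of $J$ listed half-spaces and bound its relative variance by $O(J)$. Applied to all $2^d-1$ half-spaces, their method has bounded relative error for a fixed network and any $k$. Together with Bonferroni's inequality, their variance bound also yields vanishing relative error. What is new in 2) and 3) is therefore the polynomial number of terms and the uniformity in the network. Ahn and Kim \cite{ak} treat unions of half-spaces by conditional Monte Carlo, and Ahn and Zheng \cite{az} give asymptotically efficient IS for the value of a random LP as the threshold grows. As Ahn and Capponi \cite{ac} point out, these two methods rely on partitions of exponential size in network applications. The method of \cite{ac} avoids enumeration for a different event, the default of one designated bank in a financial network. Hardness results are known for worst-case cascades in financial networks with discontinuous failure costs \cite{hk,km}. We know of no earlier polynomial bound or hardness result for the present problem.

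Several of our tools are classical. We solve the LP by the pivoting method of Chandrasekaran \cite{ch}, which is closely related to the fictitious default algorithm of Eisenberg and Noe \cite{en}. Once the cover is available, we sample from it as Karp and Luby \cite{kl} do. The analysis of the cover uses random subsampling in the spirit of Maurey's empirical method \cite{pi}; see \cite{ba} for algorithmic uses. That method ordinarily loses a small amount of accuracy. The point here is that, under \eqref{eq:sub}, subsampling gains more in variance than it loses through the threshold. Sparsification results for Gaussian polytopes, such as \cite{dnos}, control additive rather than relative error. Our hardness proof rests on the theorem of Motzkin and Straus \cite{ms}.

Section \ref{sec:model} sets up the model, and Section \ref{sec:lp} derives the cover from the LP and its dual. Section \ref{sec:asym} gives the asymptotics and Section \ref{sec:alg} the algorithm. Section \ref{sec:threshold} states the computational threshold, and Section \ref{sec:final} discusses extensions. The proofs are in the appendices.

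\section{Model Description}\label{sec:model}

Let $V=\{1,\dots,d\}$, $d\ge2$, be the set of nodes. An instance consists of the following data.
\begin{description}
\item[1] An irreducible stochastic matrix $A=(a_{ij})$ with zero diagonal. Node $i$ sends the fraction $a_{ij}$ of its excess demand to node $j$.
\item[2] A demand vector $D\sim N(\mu,\Sigma)$, with $\Sigma$ positive definite. We write $\sigma_i^2=\Sigma_{ii}$.
\item[3] A supply vector $s$ whose margins $b_i=s_i-\mu_i$ are positive. We write $b_*=\min_i b_i$.
\item[4] A threshold $k\ge0$.
\end{description}
Put $r=D-s$. A prime denotes transposition, and $\one$ is a vector of ones. After the slack variables are eliminated, the LP of \cite{bln} is
\begin{equation}\label{eq:primal}
L(D)=\min\{\one'x:\ x\ge r+A'x,\ x\ge0\},
\end{equation}
with $L(D)=\infty$ if it is infeasible. Its dual is
\begin{equation}\label{eq:dual}
\max\{y'r:\ y\le\one+Ay,\ y\ge0\}.
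\end{equation}
The failure event is $F=\{L(D)>k\}$, and $\alpha=P(F)$. We identify events with sets of demand vectors.

\begin{definition}
For $0\le\rho\le1$ and $\kappa>0$, the class $\cC(\rho,\kappa)$ consists of all instances, of all sizes, such that
\[
\Sigma_{ij}\le\rho\,\sigma_i\sigma_j\quad(i\ne j),\qquad k\le\kappa b_* .
\]
The class is subcritical if \eqref{eq:sub} holds. In that case we set
\begin{equation}\label{eq:m0}
\delta=1-\frac{2\kappa\rho}{1-\rho}\in(0,1],\qquad
m_0=\Big\lceil\frac{6\lceil\kappa/\delta\rceil}{\delta}\Big\rceil .
\end{equation}
\end{definition}

The definition places no restriction on $A$, on the variances, on negative correlations, or on the ratios between margins.

Let $\varphi$ and $\Pb$ be the standard normal density and tail function. The \emph{depth} of a half-space $\{y'r>c\}$ or $\{y'r\ge c\}$ is $(y'b+c)/\sqrt{y'\Sigma y}$. A half-space of depth $t$ has probability $\Pb(t)$. If $t>0$, then $t$ is also its distance from $\mu$ in the norm $(x'\Sigma^{-1}x)^{1/2}$. Let $\tau$ be the distance from $\mu$ to $F$ in this norm.

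\section{Properties of the Primal and Dual Linear Programs}\label{sec:lp}

\subsection{Solving the Primal One Node at a Time}

For a nonempty proper subset $S$ of $V$, irreducibility implies that the principal submatrix $A_{SS}$ has spectral radius less than one. Hence $(I-A_{SS})^{-1}=\sum_{j\ge0}A_{SS}^j\ge0$. Define $x^S,y^S\in\mathbb R^d$ to be zero off $S$ and to equal, on $S$,
\[
(I-A_{SS}')^{-1}r_S\qquad\text{and}\qquad(I-A_{SS})^{-1}\one,
\]
respectively. Then $\one'x^S=(y^S)'r$. Set
\[
H_S=\{(y^S)'r>k\}\quad(\emptyset\ne S\ne V),\qquad H_V=\{\one'r>0\},
\]
and let $\tau_S>0$ be the depth of $H_S$.

The \emph{cascade procedure} starts with $S=\emptyset$ and $x^\emptyset=0$, and repeats two steps.
\begin{enumerate}
\item[(i)] If no $j\notin S$ satisfies $r_j+(A'x^S)_j>0$, stop and report no failure. Otherwise add the smallest such $j$ to $S$.
\item[(ii)] If $D\in H_S$, stop and report failure.
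\end{enumerate}
Let $S_1\subset\dots\subset S_\nu$ be the nonempty sets that it forms, so that $|S_j|=j$.

\begin{theorem}\label{thm:cascade}
\leavevmode
\begin{description}
\item[(a)] If $y$ is feasible for \eqref{eq:dual}, then $\{y'r>k\}\subseteq F$. This applies to every $y\in[0,1]^d$.
\item[(b)] The cascade procedure takes $O(d^3)$ arithmetic operations and reports failure exactly when $D\in F$. Moreover, $F=\bigcup_{S\ne\emptyset}H_S$.
\item[(c)] Every set $T$ formed by the procedure satisfies $\sum_{i\in T}\max\{-r_i,0\}\le k$.
\end{description}
\end{theorem}

Parts (a) and (b) are standard. Part (c) holds because any spare supply in $T$ must have been consumed by demand passed on before the threshold was crossed. Appendix \ref{app:cascade} proves all three parts. Since $\sqrt{y'\Sigma y}\le\sum_i y_i\sigma_i$ for $y\ge0$, part (b) gives
\begin{equation}\label{eq:tau}
\tau=\min_S\tau_S\ge\min_i\frac{b_i}{\sigma_i},\qquad \alpha\ge\Pb(\tau).
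\end{equation}

\subsection{Covering the Failure Event by Few Half-Spaces}

Fix an instance in $\cC(\rho,\kappa)$. From now on $m$ denotes an integer with $m\ge2$ and $m>\kappa$. Let $\cS_m$ be the family of nonempty subsets of $V$ with at most $m$ elements, so that $|\cS_m|\le d^m$. For $S\in\cS_m$, define
\[
C_S=\begin{cases}H_S,&|S|<m,\\[2pt]
\big\{\sum_{i\in S}r_i/b_i\ge-\kappa\big\},&|S|=m,\end{cases}
\qquad\text{and put}\qquad \bar\alpha_m=\sum_{S\in\cS_m}P(C_S).
\]
Thus one half-space stands for all cascades that begin with the same $m$ nodes. For $D\in F$, define the label $\pi(D)=S_{\min\{\nu,m\}}$. Finally, let
\begin{equation}\label{eq:lambda}
\lambda_m=\max_{\ell\in\{1,\dots,m\}}\ \frac{m-\kappa}{\ell+\kappa}
\sqrt{\frac{\rho\ell^2+(1-\rho)\ell}{\rho m^2+(1-\rho)m}} .
\end{equation}

\begin{theorem}\label{thm:cover}
For every instance in $\cC(\rho,\kappa)$, the following hold.
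\begin{description}
\item[(a)] Every $D\in F$ belongs to $C_{\pi(D)}$.
\item[(b)] If $|T|=m$, then $C_T$ has depth at least $\lambda_m\tau$.
\item[(c)] We always have $\lambda_m\ge(m-\kappa)/(m+\kappa)$. If the class is subcritical, then $\lambda_m>1$ for all $m\ge m_0$.
\end{description}
In particular, $\alpha\le\bar\alpha_m\le d^m\alpha$ whenever $\lambda_m\ge1$.
\end{theorem}

To prove (b), we compare $C_T$ with a half-space that lies inside $F$ and involves only $\ell$ of the nodes of $T$. The proof is in Appendix \ref{app:cover}.

A simple case shows where \eqref{eq:sub} comes from. Suppose that all margins and variances equal one and all correlations equal $\rho>0$. The event that the total demand of $\ell$ given nodes exceeds their total supply by $\kappa$ has squared depth $(\ell+\kappa)^2/(\rho\ell^2+(1-\rho)\ell)$. This tends to $1/\rho$ as $\ell\to\infty$. It falls below $1/\rho$ at some finite $\ell$ exactly when \eqref{eq:sub} holds.

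\section{Asymptotic Behavior}\label{sec:asym}

We compare $\alpha$ with a sum over small sets of nodes, and with a sum over single nodes. For the latter, write
\[
\alpha_\circ=\sum_{i=1}^d\Pb\Big(\frac{b_i+k}{\sigma_i}\Big),\qquad
\tau_\circ=\min_i\frac{b_i+k}{\sigma_i},\qquad
\lambda_\circ=\frac1{1+\kappa}\sqrt{\frac2{1+\rho}} .
\]

\begin{theorem}\label{thm:asym}
Consider an instance in $\cC(\rho,\kappa)$, where $\rho<1$.
\begin{description}
\item[(a)] If $\lambda_m>1$, there is a constant $c>0$, depending only on $A$, $\Sigma$ and $\lambda_m$, such that
\[
\Big|\frac1\alpha\sum_{0<|S|<m}\Pb(\tau_S)-1\Big|\le d^{2m}e^{-c\tau^2},
\qquad 0\le\frac{\bar\alpha_m}{\alpha}-1\le d^{2m}e^{-c\tau^2}.
\]
\item[(b)] If $\lambda_\circ>1$, then
\[
\Big|\frac{\alpha}{\alpha_\circ}-1\Big|\le\binom d2 e^{-(\lambda_\circ^2-1)\tau_\circ^2/2}.
\]
If $\lambda_\circ\le1$, then the class contains a sequence of two-node instances, with $A$ and $\Sigma$ fixed and $b_*\to\infty$, along which $\liminf\alpha/\alpha_\circ\ge3/2$.
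\end{description}
\end{theorem}

The proof, in Appendix \ref{app:asym}, combines the results of Section \ref{sec:lp} with Bonferroni's inequality.

To compare with \cite{bln}, fix $A$, $\mu$ and $\Sigma$, and let $s_i=n^\beta\gamma_i$ with $\beta,\gamma_i>0$. Let $\rho$ be the largest correlation between distinct nodes, or zero if that is negative. Positive definiteness gives $\rho<1$. Suppose that
\begin{equation}\label{eq:scaling}
\limsup_{n\to\infty}\frac{k_n}{n^\beta\min_i\gamma_i}<\frac{1-\rho}{2\rho},
\end{equation}
where the right side is $\infty$ if $\rho=0$. For large $n$ the instances then lie in one subcritical class. By \eqref{eq:tau}, the errors in (a) are at most $e^{-c'n^{2\beta}}$ for some $c'>0$ and all large $n$. If $k_n=o(n^\beta)$, then (b) applies too, and
\[
\alpha\sim\sum_{i=1}^d\Pb\Big(\frac{n^\beta\gamma_i-\mu_i+k_n}{\sigma_i}\Big).
\]
Taking logarithms recovers the limit $n^{-2\beta}\log\alpha\to-\min_i\gamma_i^2/(2\sigma_i^2)$ of \cite[Theorem 4]{bln}.

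\section{An Efficient Algorithm: Importance Sampling}\label{sec:alg}

\subsection{The Estimator and Its Efficiency}

Draw $S\in\cS_m$ with probability $P(C_S)/\bar\alpha_m$, and then draw $D$ from $P(\,\cdot\mid C_S)$. Let $Q$ be the joint law of $(S,D)$. The estimator is
\[
Z_m=\bar\alpha_m\,I\{D\in F,\ \pi(D)=S\}.
\]

\begin{theorem}\label{thm:IS}
For every instance in $\cC(\rho,\kappa)$ we have $E_QZ_m=\alpha$, and the law of $D$ given $Z_m>0$ is $P(\,\cdot\mid F)$. In addition:
\begin{description}
\item[(a)] If $\lambda_m\ge1$, then $E_QZ_m^2\le d^m\alpha^2$ and $Q\{Z_m>0\}\ge d^{-m}$.
\item[(b)] If $\lambda_m>1$, then $\Var_Q(Z_m)\le d^{2m}e^{-c\tau^2}\alpha^2$, with $c$ as in Theorem \ref{thm:asym}(a).
\item[(c)] With no condition on $\rho$, we have $E_QZ_m^2\le d^m\alpha^{2-4\kappa/m}$.
\end{description}
In a subcritical class, (a) and (b) hold with $m=m_0$.
\end{theorem}

The three bounds follow from the identity $E_QZ_m^2=\bar\alpha_m\alpha$; see Appendix \ref{app:IS}. Part (b) gives vanishing relative error under \eqref{eq:scaling}. Part (c) says that, even outside the subcritical range, a second moment of order $\alpha^{2-\epsilon}$ is attainable at polynomial cost for each fixed $\epsilon>0$.

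By contrast, the IS estimator $Z$ of \cite{bln} has unbounded relative error. It vanishes off $F$ and is at least $d^{-1}\sum_i\Pb(b_i/\sigma_i)$ on $F$. For $k_n=o(n^\beta)$, Theorem \ref{thm:asym}(b) and inequality \eqref{eq:tail1} below therefore give
\[
EZ^2/\alpha^2\ge(1+o(1))\,d^{-1}\exp\big(k_n\min_i b_i/\sigma_i^2\big),
\]
which diverges even for a constant positive threshold.

\subsection{Algorithm Implementation}\label{sec:impl}

\begin{enumerate}
\item Find $W$ with $WW'=\Sigma$. For each $S\in\cS_m$, compute the coefficient vector $y$ of $C_S$, the depth $t_S$ of $C_S$, and the unit vector $\omega_S=W'y/\|W'y\|$. Store the cumulative sums of the numbers $\Pb(t_S)$, whose total is $\bar\alpha_m$.
\item Draw $S$ with probability $\Pb(t_S)/\bar\alpha_m$.
\item Draw a standard normal variable $\xi$ conditioned to exceed $t_S$, and an independent $\zeta\sim N(0,I)$. Set $D=\mu+W\big(\xi\omega_S+(I-\omega_S\omega_S')\zeta\big)$.
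\item Run the cascade procedure on $D$ and record $Z_m$.
\item Perform steps 2--4 independently $N$ times and return the average.
\end{enumerate}

Suppose that $\lambda_m\ge1$. By Chebyshev's inequality, $N=\lceil4d^m/\varepsilon^2\rceil$ replications give relative error at most $\varepsilon$ with probability at least $3/4$. For fixed $m$, this takes $O(d^{m+3}\varepsilon^{-2})$ operations, where a square root, an evaluation of $\Pb$ or $\Pb^{-1}$, and a uniform random number each count as one operation. The bound does not involve $\alpha$.

The value $m_0$ is conservative, and one should use the least $m$ for which \eqref{eq:lambda} exceeds one. For example, $m=2$ works when $(2-\kappa)/(1+\kappa)>\sqrt{2+2\rho}$. This covers the whole regime of \cite{bln} for large $n$, with only $d(d+1)/2$ half-spaces. Similarly, $m=4$ works for $(\rho,\kappa)=(0.4,0.25)$, and $m=6$ works for $(\rho,\kappa)=(0,1)$.

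\section{The Computational Threshold}\label{sec:threshold}

We now show that condition \eqref{eq:sub} cannot be relaxed, whatever algorithm is used. In this section the data are rational, $\len$ is the bit length of the instance, and time is measured on a randomized Turing machine. Answers are written in floating-point form, since $\alpha$ may be extremely small. Call an instance \emph{homogeneous} if, for some $t>0$,
\begin{equation}\label{eq:hom}
\mu=\one,\qquad s=(1+t)\one,\qquad \Sigma=(1-\rho)I+\rho\one\one',\qquad k=\kappa t .
\end{equation}
Such an instance belongs to $\cC(\rho,\kappa)$.

\begin{theorem}\label{thm:main}
Fix rational numbers $\rho\in[0,1)$ and $\kappa>0$.
\begin{description}
\item[(a)] Suppose that $\rho(1+2\kappa)<1$. There is an algorithm that, given an instance in $\cC(\rho,\kappa)$ and $\varepsilon\in(0,1)$, returns $\hat\alpha$ with $|\hat\alpha-\alpha|\le\varepsilon\alpha$ with probability at least $3/4$. Its running time is $d^{m_0}\poly(\len,1/\varepsilon)$, where the degree of the polynomial is an absolute constant.
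\item[(b)] Suppose that $\rho(1+2\kappa)\ge1$. For each fixed integer $C\ge1$, it is NP-hard to approximate $\alpha$ within a factor $\exp(d^C)$. This holds even for homogeneous instances in which $t$ is an integer bounded by a polynomial in $d$.
\item[(c)] Assume the randomized exponential time hypothesis. There is an absolute constant $c_0>0$ with the following property. If $\rho(1+2\kappa)<1$ and $\kappa/\delta\ge1/c_0$, then no algorithm running in time $O(\len^{c_0\kappa/\delta})$ approximates $\alpha$ within a factor $2$, with probability at least $3/4$, on all homogeneous instances.
\end{description}
\end{theorem}

Part (a) is Theorem \ref{thm:IS}(a) together with a finite-precision argument. For (b) and (c), we encode a graph in the routing matrix. Excess demand recirculates most within a clique, so a large clique makes failure much more probable. Condition \eqref{eq:sub} fails exactly when the construction can accommodate cliques of every size. The full proof is in Appendix \ref{app:main}.

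When $\delta$ is bounded away from zero, (a) and (c) show that the best possible exponent has order $\kappa$ for large $\kappa$. This includes independent demands, for which $\delta=1$.

\section{Final Comments}\label{sec:final}

For correlations at most $\rho$, the failure probability can be estimated in polynomial time as long as the ratio of the threshold to the smallest margin stays below a constant less than $(1-\rho)/(2\rho)$. At that ratio the problem becomes NP-hard. Our results are theoretical, and we have not run numerical comparisons. We close with two extensions and an open question.

\begin{itemize}
\item Local Dependence: Theorem \ref{thm:cover} uses the correlation bound only through the inequality $\bar\rho\le\rho$ in Appendix \ref{app:cover}. Suppose instead that the largest eigenvalue of the correlation matrix is at most $\Gamma$. In the notation of that appendix, $\Var U_T\le\Gamma m\bar v$, so $\bar\rho\le(\Gamma-1)/(m-1)$. Taking $\rho=1/(1+4\kappa)$, for which $\delta=1/2$, we obtain the conclusion of Theorem \ref{thm:IS}(a) for every $\kappa$ and every $m\ge\max\{12\lceil2\kappa\rceil,\Gamma(1+4\kappa)\}$.

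\item Elliptical Demands: The assertions (a)--(c) of Theorem \ref{thm:cover} are geometric. Under any elliptical density with center $\mu$ and dispersion matrix $\Sigma$, the probability of a half-space is a nonincreasing function of its depth. Theorem \ref{thm:IS}(a) therefore remains valid whenever $\alpha>0$. The implementation then requires half-space probabilities and conditional samples for that law.

\item The Exponent Near Criticality: For fixed $\kappa$ and $\delta\to0$, our upper bound on the exponent has order $\delta^{-2}$ and our lower bound has order $\delta^{-1}$. We do not know the true order.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:cascade}}\label{app:cascade}

\begin{proof}
If $x$ is feasible for \eqref{eq:primal} and $y$ for \eqref{eq:dual}, then
\[
y'r\le y'(I-A')x=x'(I-A)y\le\one'x .
\]
Also, every $y\in[0,1]^d$ satisfies $y\le\one\le\one+Ay$. This proves (a).

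For $S\ne V$, the vector $y^S$ is nonnegative. It satisfies the dual constraints with equality on $S$ and trivially off $S$. Hence $H_S\subseteq F$. Since $A\one=\one$, summing the primal constraints gives $\one'r\le0$ whenever the primal is feasible. Hence $H_V\subseteq F$ as well.

We claim that whenever step (i) begins, the current set $S$ satisfies
\begin{equation}\label{eq:inv}
S\ne V,\qquad x^S\ge0,\qquad \one'x^S\le k .
\end{equation}
This is true for $S=\emptyset$. Suppose that it holds for $S$, and that step (i) forms $T=S\cup\{j\}$. Then
\begin{equation}\label{eq:step}
r_i+(A'x^S)_i=x^S_i\ge0\quad(i\in S),\qquad r_j+(A'x^S)_j>0 .
\end{equation}
As $A'x^S\ge0$, it follows that
\begin{equation}\label{eq:neg}
\sum_{i\in T}\max\{-r_i,0\}\le\one'A'x^S=\one'x^S\le k .
\end{equation}
If $T=V$, then summing \eqref{eq:step} gives $\one'r+\one'x^S>\one'x^S$. Thus $D\in H_V$ and the procedure stops. If $T\ne V$, then, with $e_j$ the $j$th unit vector,
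\[
(I-A_{TT}')(x^T-x^S)_T=\big(r_j+(A'x^S)_j\big)e_j\ge0 .
\]
The inverse of $I-A_{TT}'$ is nonnegative, so $x^T\ge x^S\ge0$. If the procedure does not stop in step (ii), then also $\one'x^T=(y^T)'r\le k$. This proves \eqref{eq:inv} by induction, and \eqref{eq:neg} proves (c).

The procedure stops after at most $d$ rounds. If it stops in step (i), then $x^S$ is feasible for \eqref{eq:primal} and has cost at most $k$, so $D\notin F$. If it stops in step (ii), then $D\in H_S\subseteq F$. The report is therefore correct, and $F=\bigcup_SH_S$. Each round takes $O(d^2)$ operations if $(I-A_{SS})^{-1}$ is updated by the block inversion formula. This proves (b).
\end{proof}

\section{Proof of Theorem \ref{thm:cover}}\label{app:cover}

\begin{proof}
We begin with (a). Let $D\in F$. If $\nu<m$, then $D\in H_{S_\nu}=C_{\pi(D)}$. If $\nu\ge m$, then Theorem \ref{thm:cascade}(c) gives
\[
\sum_{i\in S_m}\frac{r_i}{b_i}\ge-\frac1{b_*}\sum_{i\in S_m}\max\{-r_i,0\}\ge-\frac{k}{b_*}\ge-\kappa,
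\]
so $D\in C_{S_m}=C_{\pi(D)}$.

For (b), put $U_i=(D_i-\mu_i)/b_i=1+r_i/b_i$ and $U_R=\sum_{i\in R}U_i$. Then $C_T=\{U_T\ge m-\kappa\}$, and this half-space has depth $(m-\kappa)/\sqrt{\Var U_T}$.

Fix $\ell\in\{1,\dots,m\}$, and let $R\subseteq T$ have $\ell$ elements. Define $y_i=b_*/b_i$ on $R$ and $y_i=0$ elsewhere. Then $y\in[0,1]^d$ and $y'r=b_*(U_R-\ell)$. Since $k\le\kappa b_*$, Theorem \ref{thm:cascade}(a) shows that $\{U_R>\ell+\kappa\}\subseteq F$. The distance from $\mu$ to this half-space is therefore at least $\tau$:
\begin{equation}\label{eq:R}
\frac{\ell+\kappa}{\sqrt{\Var U_R}}\ge\tau .
\end{equation}

Let $\bar v$ be the average of $\Var U_i$ over $i\in T$. Let $\bar\rho\,\bar v$ be the average of $\Cov(U_i,U_j)$ over pairs of distinct $i,j\in T$. Because $\rho\ge0$,
\[
\Cov(U_i,U_j)\le\rho\sqrt{\Var U_i\Var U_j}\le\frac\rho2(\Var U_i+\Var U_j),
\]
and so $\bar\rho\le\rho$. We have $\Var U_T=m\bar v(1+(m-1)\bar\rho)>0$. The average of $\Var U_R$ over the $\ell$-element subsets $R$ of $T$ is $\ell\bar v(1+(\ell-1)\bar\rho)$. Since $\ell\le m$, the function $x\mapsto(1+(\ell-1)x)/(1+(m-1)x)$ is nonincreasing for $x>-1/(m-1)$. Hence some $R$ satisfies
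\[
\frac{\Var U_R}{\Var U_T}\ge\frac{\ell(1+(\ell-1)\bar\rho)}{m(1+(m-1)\bar\rho)}
\ge\frac{\rho\ell^2+(1-\rho)\ell}{\rho m^2+(1-\rho)m}.
\]
Combining this with \eqref{eq:R}, we obtain
\[
\frac{m-\kappa}{\sqrt{\Var U_T}}\ge\frac{m-\kappa}{\ell+\kappa}
\sqrt{\frac{\rho\ell^2+(1-\rho)\ell}{\rho m^2+(1-\rho)m}}\ \tau .
\]
Maximizing over $\ell$ proves (b).

The first assertion of (c) follows by taking $\ell=m$. For the second, let $\ell=\lceil\kappa/\delta\rceil$ and $m\ge6\ell/\delta$, so that $\kappa\le\delta\ell$ and $\ell\le m$. We must show that
\[
\frac{\rho\ell^2+(1-\rho)\ell}{(\ell+\kappa)^2}>\frac{\rho m^2+(1-\rho)m}{(m-\kappa)^2}.
\]
Subtract $\rho$ from both sides, divide by $1-\rho$, and use $2\kappa\rho/(1-\rho)=1-\delta$. The inequality becomes
\begin{equation}\label{eq:target}
\frac{\delta\ell-(1-\delta)\kappa/2}{(\ell+\kappa)^2}>\frac{(2-\delta)m-(1-\delta)\kappa/2}{(m-\kappa)^2}.
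\end{equation}
Since $\kappa\le\delta\ell$, the left side is at least
\[
\frac{\delta\ell(1+\delta)/2}{\ell^2(1+\delta)^2}=\frac{\delta}{2\ell(1+\delta)} .
\]
Next,
\[
m-2\kappa\ge\frac{2\ell}{\delta}(3-\delta^2)\ge\frac{2\ell}{\delta}(1+\delta)(2-\delta)>0 .
\]
As $(m-\kappa)^2>m(m-2\kappa)$, the right side of \eqref{eq:target} is strictly less than
\[
\frac{2-\delta}{m-2\kappa}\le\frac{\delta}{2\ell(1+\delta)} .
\]
This proves (c).

Finally, (a) gives $\alpha\le\bar\alpha_m$. If $\lambda_m\ge1$, then every $C_S$ has depth at least $\tau$. Thus $P(C_S)\le\alpha$ by \eqref{eq:tau}, and $\bar\alpha_m\le d^m\alpha$.
\end{proof}

\section{Proof of Theorem \ref{thm:asym}}\label{app:asym}

We first record two Gaussian tail bounds. On $[0,\infty)$, the function
\[
\psi(x)=e^{x^2/2}\Pb(x)=\int_0^\infty e^{-xz}\varphi(z)\,dz
\]
is decreasing and at most $1/2$. Therefore
\begin{equation}\label{eq:tail1}
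\Pb(x)\le e^{-(x^2-x_0^2)/2}\,\Pb(x_0),\qquad x\ge x_0\ge0 .
\end{equation}
For $0\le\lambda\le1$, H\"older's inequality gives $\psi(\lambda x)\le\psi(x)^\lambda\psi(0)^{1-\lambda}\le\psi(x)^{\lambda^2}$. Therefore
\begin{equation}\label{eq:tail2}
\Pb(\lambda x)\le\Pb(x)^{\lambda^2},\qquad x\ge0,\quad 0\le\lambda\le1 .
\end{equation}

\begin{proof}
The coefficient vector of $H_S$ has support exactly $S$, so no two of these vectors are parallel. Since $\Sigma$ is positive definite, there is $\varrho\in[0,1)$, depending only on $A$ and $\Sigma$, that bounds from above the correlation between any two of the corresponding linear forms in $D$. On $H_S\cap H_T$, both standardized forms exceed $\tau$. Their sum has variance at most $2+2\varrho$, so
\begin{equation}\label{eq:pair}
P(H_S\cap H_T)\le\Pb\big(\tau\sqrt{2/(1+\varrho)}\big),\qquad S\ne T .
\end{equation}
Let $\Theta_1=\sum_{0<|S|<m}P(H_S)$ and $\Theta_2=\sum_{|T|=m}P(C_T)$. Let $\Theta_3$ be the sum of $P(H_S\cap H_T)$ over unordered pairs of distinct nonempty sets of size less than $m$. Bonferroni's inequality and Theorem \ref{thm:cover}(a) give
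\[
\Theta_1-\Theta_3\le\alpha\le\Theta_1+\Theta_2=\bar\alpha_m .
\]
Hence both $|\Theta_1-\alpha|$ and $\bar\alpha_m-\alpha$ are at most $\Theta_2+\Theta_3$. This sum has at most $|\cS_m|^2\le d^{2m}$ terms. Put $\lambda=\min\{\lambda_m,\sqrt{2/(1+\varrho)}\}>1$. By Theorem \ref{thm:cover}(b), \eqref{eq:pair}, \eqref{eq:tail1} and \eqref{eq:tau}, each term is at most
\[
\Pb(\lambda\tau)\le e^{-(\lambda^2-1)\tau^2/2}\alpha .
\]
This proves (a), with $c=(\lambda^2-1)/2$.

We turn to (b). Suppose that $\lambda_\circ>1$, which forces $\kappa<1$. Since $a_{ii}=0$, we have $H_{\{i\}}=\{r_i>k\}$, and so $\alpha_\circ=\sum_iP(H_{\{i\}})$. Put $X_i=(D_i-\mu_i)/\sigma_i$, and for $i\ne j$ let
\[
E_{ij}=\{X_i+X_j\ge2\tau_\circ/(1+\kappa)\}.
\]
Then $P(E_{ij})\le\Pb(\lambda_\circ\tau_\circ)$ and $H_{\{i\}}\cap H_{\{j\}}\subseteq E_{ij}$.

Suppose that $D\in F$ lies in none of the sets $H_{\{i\}}$. The cascade procedure then adds at least two nodes; call the first two $i$ and $j$. They satisfy $0<r_i\le k<b_*$ and $r_j>-a_{ij}r_i\ge-r_i$. Using $1/\sigma_l\ge\tau_\circ/(b_l+k)$ for $l=i,j$, we get
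\[
X_i+X_j\ge\tau_\circ\Big(\frac{b_i+r_i}{b_i+k}+\frac{b_j-r_i}{b_j+k}\Big)
\ge\tau_\circ\Big(\frac{b_*+r_i}{b_*+k}+\frac{b_*-r_i}{b_*+k}\Big)\ge\frac{2\tau_\circ}{1+\kappa}.
\]
The middle inequality holds because each fraction is nondecreasing in the margin. Thus $D\in E_{ij}$. The union bound and Bonferroni's inequality now give
\[
|\alpha-\alpha_\circ|\le\sum_{i<j}P(E_{ij})\le\binom d2\Pb(\lambda_\circ\tau_\circ).
\]
The stated bound follows from \eqref{eq:tail1} and $\Pb(\tau_\circ)\le\alpha_\circ$.

If $\lambda_\circ\le1$, take $d=2$, $a_{12}=a_{21}=1$ and the data \eqref{eq:hom}, and let $t\to\infty$. The half-spaces $H_{\{1\}},H_{\{2\}},H_V$ have depths $\tau_\circ,\tau_\circ,\lambda_\circ\tau_\circ$. By \eqref{eq:pair}, their pairwise intersections have probability $o(\alpha)$. Hence $\alpha\sim\alpha_\circ+\Pb(\lambda_\circ\tau_\circ)\ge\frac32\alpha_\circ$.
\end{proof}

\section{Proof of Theorem \ref{thm:IS}}\label{app:IS}

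\begin{proof}
The sets $F_S=\{D\in F:\pi(D)=S\}$, $S\in\cS_m$, partition $F$. By Theorem \ref{thm:cover}(a), $F_S\subseteq C_S$. Hence, for every Borel set $B$,
\[
Q\{Z_m>0,\ D\in B\}=\sum_{S\in\cS_m}\frac{P(C_S)}{\bar\alpha_m}\cdot\frac{P(F_S\cap B)}{P(C_S)}=\frac{P(F\cap B)}{\bar\alpha_m}.
\]
This identifies the conditional law of $D$, and it shows that
\[
Q\{Z_m>0\}=\alpha/\bar\alpha_m,\qquad E_QZ_m=\alpha,\qquad E_QZ_m^2=\bar\alpha_m\alpha .
\]
Part (a) now follows from Theorem \ref{thm:cover}, and part (b) from Theorem \ref{thm:asym}(a).

For (c), put $\lambda=(m-\kappa)/(m+\kappa)\in(0,1)$, so that $\lambda^2\ge1-4\kappa/m$. By Theorem \ref{thm:cover}, every $C_S$ has depth at least $\lambda\tau$. By \eqref{eq:tail2} and \eqref{eq:tau},
\[
P(C_S)\le\Pb(\tau)^{\lambda^2}\le\alpha^{\lambda^2}\le\alpha^{1-4\kappa/m}.
\]
Summing over $\cS_m$ and multiplying by $\alpha$ proves (c).
\end{proof}

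\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of (a)]
Take $m=m_0$ and $N=\lceil32d^m/\varepsilon^2\rceil$. In exact arithmetic, the algorithm of Section \ref{sec:impl} has relative error at most $\varepsilon/2$ with probability at least $7/8$. It thus suffices to compute $\bar\alpha_m$ with relative error at most $\varepsilon/4$, and to simulate each indicator $I\{Z_m>0\}$ within total variation distance $1/(8N)$. Let $p$ be a precision parameter.

The number $\log\Pb(x)$, $x\ge0$, can be computed to $p$ binary places in time polynomial in $p$ and $\log(2+x)$. For $x^2\le4p$, use the Taylor series of $\Pb$. For $x^2>4p$, use $p$ terms of the expansion
\[
x\Pb(x)/\varphi(x)\sim\sum_{j\ge0}(-1)^j(2j-1)!!\,x^{-2j},
\]
whose error is at most the first omitted term, and hence at most $2^{-p}$. Each depth $t_S$ is the square root of a positive rational number with $\poly(\len)$ bits. We can therefore compute $\bar\alpha_m$ with relative error $O(d^m2^{-p})$, and draw $S$ with a total variation error of the same order.

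Given $S$, the variable $\xi$ solves $\log\Pb(\xi)=\log\Pb(t_S)+\log U$, where $U$ is uniform on $(0,1)$. The derivative of $\log\Pb$ is at most $-\sqrt{2/\pi}$ on $[0,\infty)$. So, unless $U<2^{-p}$, bisection finds $\xi$ to any polynomial number of places in polynomial time. With $t_S$ replaced by $0$ and a random sign attached, the same method generates the coordinates of $\zeta$. The matrix $W$ is obtained from a rational $LDL'$ factorization by taking square roots. Thus, in time $\poly(\len,p)$, we obtain a rational vector $\tilde D$ that is within $2^{-p}$ of an exact sample $D$, except with probability $O(d2^{-p})$. We run the cascade procedure on $\tilde D$ in exact rational arithmetic.

The course of the procedure is determined by the signs of at most $(d+1)2^d$ affine functions of the demands. These are $r_j+(A'x^T)_j$ for $j\notin T$, the functions $(y^T)'r-k$, and $\one'r$. They are nonconstant and have rational coefficients with $\poly(\len)$ bits. Given $S$, each has the form $f_0+f_1\xi+f_2\zeta_0$, where $\zeta_0$ is standard normal and independent of $\xi$. Here $f_1^2+f_2^2$ is the variance of the function under $P$, and so it is at least $2^{-\poly(\len)}$. The density of $\xi$ is at most $\varphi(t_S)/\Pb(t_S)\le1+t_S$. Each function therefore has a conditional density bounded by $2^{\poly(\len)}$. It follows that some sign differs between $D$ and $\tilde D$ with probability at most $2^{\poly(\len)-p}$.

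A choice $p=\poly(\len)+O(\log N)$ meets all the requirements. The preprocessing takes time $d^m\poly(\len,p)$, and each replication takes time $\poly(\len,p)$.
\end{proof}

For (b) and (c) we use the Motzkin--Straus theorem \cite{ms}: if $B$ is the adjacency matrix of a graph whose largest clique has $\omega$ vertices, then $p'Bp\le1-1/\omega$ for every probability vector $p$.

\begin{proof}[Proof of (b)]
Let $G$ be a graph with $v$ vertices, and let $3\le q\le v$. We reduce from the NP-complete problem of deciding whether $G$ has a clique of size $q$. The construction uses only the inequality
\begin{equation}\label{eq:room}
\frac1\kappa\le\frac{2\rho}{1-\rho}+\frac1{2q},
\end{equation}
which holds for every $q$ when $\rho(1+2\kappa)\ge1$.

\emph{The instance.} Define
\[
d=4vq^2,\qquad w=\frac1{2v},\qquad z_0=w\Big(1-\frac1q\Big),\qquad u_0=\frac1{2q}-z_0>0,
\]
\[
\frac1{\kappa_0}=\frac{2\rho}{1-\rho}+u_0+2z_0,\qquad \theta=\frac{\kappa_0}{\kappa}.
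\]
By \eqref{eq:room}, $0<\theta<1$. Divide the $d$ nodes into pairs, and assign one pair to each vertex of $G$, leaving the other pairs unassigned. Let $K$ be the permutation matrix that exchanges the two nodes of each pair. Put $B_{ij}=1$ if the pairs containing $i$ and $j$ are assigned to adjacent vertices, and $B_{ij}=0$ otherwise. The graph with adjacency matrix $B$ has the same clique number as $G$, and $w(B\one)_i<1$ for all $i$. Set
\[
M_{ii}=0,\qquad M_{ij}=wB_{ij}+\frac{1-w(B\one)_i}{d-1}\quad(i\ne j),\qquad A=(1-\theta)K+\theta M .
\]
Both $M$ and $A$ are stochastic, with zero diagonal and positive entries elsewhere. The remaining data are given by \eqref{eq:hom}, with $t$ to be chosen.

\emph{Depths.} For a nonzero vector $y\ge0$, put $Y=\one'y$, $p=y/Y$ and $u=1/(\theta Y)$. Then $\kappa/Y=\kappa_0u$, and the depth $\Delta$ of $\{y'r>k\}$ satisfies
\begin{equation}\label{eq:depth}
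\frac{t^2}{\Delta^2}=\frac{\rho+(1-\rho)\|p\|^2}{(1+\kappa_0u)^2}.
\end{equation}
For $u\ge0$, define
\[
g(u,z)=\frac{\rho+(1-\rho)(u+z)}{(1+\kappa_0u)^2},\qquad g_0=g(u_0,z_0)\in(0,1] .
\]
By the choice of $\kappa_0$,
\[
\frac{\partial g}{\partial u}(u,z_0)=\frac{(1-\rho)\kappa_0(u_0-u)}{(1+\kappa_0u)^3}.
\]
Hence $g(u,z_0)\le g_0$ for all $u\ge0$. Let $\alpha^*=\Pb(t/\sqrt{g_0})$.

\emph{Suppose that $G$ has a clique of size $q$.} Let $R$ be the corresponding set of $2q$ nodes. Put $y_i=1/(2q\theta u_0)$ on $R$ and $y_i=0$ elsewhere. Then $Ky=y$, and for $i\in R$,
\[
y_i-(Ay)_i=\theta\big(y_i-(My)_i\big)\le\theta\big(1-2w(q-1)\big)y_i=2q\theta u_0y_i=1 .
\]
Thus $y$ is feasible for \eqref{eq:dual}. It has $u=u_0$ and $\|p\|^2=1/(2q)=u_0+z_0$. By \eqref{eq:depth} and Theorem \ref{thm:cascade}(a),
\begin{equation}\label{eq:yes}
\alpha\ge\alpha^* .
\end{equation}

\emph{Suppose that $G$ has no clique of size $q$.} Since $d-1\ge4vq(q-1)$, the Motzkin--Straus theorem shows that every probability vector $p$ satisfies
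\begin{equation}\label{eq:MS}
p'Mp\le w\Big(1-\frac1{q-1}\Big)+\frac1{d-1}
=z_0-\frac1{2vq(q-1)}+\frac1{d-1}\le z_0-\frac1d .
\end{equation}
Let $S$ be a nonempty proper subset of $V$, and let $y=y^S$. On $S$ we have $y_i=1+(Ay)_i$. In particular $Y\ge1$, so $\kappa_0u\le\kappa$. Multiplying the same equation by $y_i$, summing, and using $y'Ky\le\|y\|^2$, we obtain
\[
\|y\|^2=Y+y'Ay\le Y+(1-\theta)\|y\|^2+\theta\,y'My .
\]
This is equivalent to $\|p\|^2\le u+p'Mp$. Hence \eqref{eq:depth} gives $t^2/\tau_S^2\le g(u,p'Mp)$. The same inequality holds for $S=V$ with $u=0$ and $p=\one/d$, because $t^2/\tau_V^2=\rho+(1-\rho)/d$ and $p'Mp=1/d$. By \eqref{eq:MS}, every nonempty $S$ therefore satisfies
\[
\frac{t^2}{\tau_S^2}\le g(u,z_0)-\frac{1-\rho}{d(1+\kappa_0u)^2}\le g_0-\eta,
\qquad\text{where }\ \eta=\frac{1-\rho}{d(1+\kappa)^2}.
\]
As $g_0\le1$, this implies $\tau_S^2\ge t^2/g_0+\eta t^2$. Theorem \ref{thm:cascade}(b) and \eqref{eq:tail1} now give
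\begin{equation}\label{eq:no}
\alpha\le2^de^{-\eta t^2/2}\alpha^* .
\end{equation}

\emph{Conclusion.} Let $t$ be the least positive integer with $\eta t^2/2\ge d+2d^C+2$. It is bounded by a polynomial in $d$, and every number in the instance has $O(\log d)$ bits. Let $\hat\alpha$ be within a factor $\exp(d^C)$ of $\alpha$. If the clique exists, then $\log\hat\alpha\ge\log\alpha^*-d^C$ by \eqref{eq:yes}. If it does not, then $\log\hat\alpha\le\log\alpha^*-d^C-2$ by \eqref{eq:no}. Both logarithms can be computed to within $1/4$ in polynomial time, so $\hat\alpha$ decides the clique problem.
\end{proof}

\begin{proof}[Proof of (c)]
We use the following standard consequence of the randomized exponential time hypothesis \cite{ipz}. There is $c_1>0$ such that no bounded-error algorithm decides $3$-colorability of graphs with $h$ vertices in time $O(2^{c_1h})$. Put $c_0=\min\{1/6,c_1/20\}$.

Suppose that $\kappa/\delta\ge1/c_0$, and let $q=\lfloor\kappa/(2\delta)\rfloor$. Then $q\ge3$ and $2q\le\kappa/\delta\le4q$. Since $1/\kappa-2\rho/(1-\rho)=\delta/\kappa$, inequality \eqref{eq:room} holds for this fixed $q$.

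We apply the usual reduction from coloring to clique (see \cite[Chapter 14]{cy}). Given a graph with $h$ vertices, divide them into $q$ groups of size at most $\lceil h/q\rceil$. Form a graph $G$ with one vertex for each proper $3$-coloring of each group. Join two colorings if they belong to different groups and together form a proper coloring. Then $G$ has $v=O(3^{h/q})$ vertices, and it has a clique of size $q$ exactly when the original graph is $3$-colorable. We may assume that $v\ge q$.

The construction in (b), with $C=1$, produces a homogeneous instance in time $O(v^3)$, and so $\len=O(v^3)$. An approximation of $\alpha$ within a factor $2$ decides whether the clique exists. An algorithm as in (c) would therefore decide $3$-colorability in time
\[
O\big(v^{3c_0\kappa/\delta}\big)\poly(h)\le O\big(3^{12c_0h}\big)\poly(h)=O(2^{c_1h}),
\]
since $12\log_23<20$. This is a contradiction.
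\end{proof}

\end{document}
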